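\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf How Much Self-Appraisal Can an Agent Gain\\ by Varying Her Own Weights?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the continuous-time self-appraisal model of Chen, Liu, Belabbas, Xu and Ba\c sar, a rooted network with constant weights and no dominant neighbor converges to a steady state. We keep all weights at most $1/2$, let one root agent vary her own weights in time, and compare her long-run average self-appraisal with the best steady state available to her. We construct networks in which a periodic schedule beats every constant choice. Her self-appraisal can even come close to $1/2$ in every period while all of her steady-state values are arbitrarily small. We then prove an asymptotically matching upper bound: as her best steady-state value tends to zero, the largest possible gain, over networks of all sizes, tends to the factor $2-\ln 2\approx 1.307$. Without this limit, the factor is at most~$2$.
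\end{abstract}

\section{Introduction}

The standing of a person in a group depends on who listens to her, and therefore, indirectly, on whom she listens to. Models of reflected appraisal make this dependence quantitative. They couple the opinion pooling of DeGroot~\cite{DeGroot} with a rule by which each agent adjusts her self-confidence. The question studied here is how much an agent can profit from such a rule by timing the attention she pays to others.

The DeGroot--Friedkin model~\cite{JMFB} updates self-confidence after each issue, and the variant studied in~\cite{XLB,JFB} does so after each round of discussion. Chen, Liu, Belabbas, Xu and Ba\c sar~\cite{Chen} introduced a distributed model in continuous time. They proved that if the graph is rooted and the weights are constant and at most $1/2$, then all trajectories, apart from those at the vertices of the simplex, converge to one steady state. Among the directions they proposed are time-varying weights, and the optimal control problem of an agent who sets her own weights so as to maximize her self-appraisal.

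Later work has treated these two themes separately. For the model of~\cite{Chen}, Xia \emph{et al.}~\cite{Xia} gave a numerical example in which switching prevents convergence, and proved exponential convergence for jointly connected, doubly stochastic switching. For the DeGroot--Friedkin model, Ye \emph{et al.} showed that initial conditions are forgotten under switching~\cite{Ye1}, and studied changes of the network that displace a dominant individual~\cite{Ye2}. None of these results says whether switching can give an agent more, on average, than her best constant weights.

In the linear counterpart of the model it cannot: this is an instance of the optimality of stationary policies in Markov decision processes~\cite{Puterman}. For nonlinear systems, the closest line of work concerns the \emph{gain of entrainment}, which compares a periodic input with the constant input of the same mean. Katz \emph{et al.}~\cite{Katz} showed that this gain vanishes to first order in a class of bilinear systems, and Massas and Margaliot~\cite{Massas} studied it in nonlinear cascades. Our benchmark is the \emph{best} constant input, and we seek the extreme value of the gain over all networks.

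We show that the steady states of~\cite{Chen} do not bound what a single agent can obtain on average. For agents whose best steady-state value is small, we determine the largest possible discrepancy: under the assumptions of~\cite{Chen}, it tends to the factor $2-\ln2$. To our knowledge, neither a gain nor a bound on it was known for this model. The lower bound comes from an explicit network and schedule. The upper bound uses a storage function, as is customary for bounding average performance~\cite{Angeli}, and a theorem of Baillon and Bruck on nonexpansive maps~\cite{BB,CSV}.

Section~II formulates the problem and states the main theorem. Sections~III--V prove it, and Section~VI lists what remains open. One limit computation is deferred to the Appendix.

\section{The Control Problem and Main Result}

\subsection{Background and notation}

The agents form the set $V=\{0,1,\dots,n\}$. Agent $j$ puts weight $c_{jk}\ge0$ on agent $k$, with $c_{jj}=0$ and $\sum_k c_{jk}=1$. There is an edge $j\to k$ when $c_{jk}>0$. A {\bf root} is an agent who can be reached from every other agent by a directed path. We write $g(v):=v(1-v)$. The function $g$ and inequalities are applied to vectors entrywise, $\one$ is the vector of ones, and $\|\cdot\|$ is the one-norm.

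The self-appraisals are nonnegative, sum to one, and obey
\begin{equation}\label{model}
\dot x_k=-g(x_k)+\sum_{j\in V}c_{jk}\,g(x_j),\qquad k\in V.
\end{equation}
A state is a {\bf vertex} if some $x_k$ equals $1$. We use the following result~\cite[Theorem~1]{Chen}. Suppose that the weights are constant and at most $1/2$, and that there is a root. Then~\eqref{model} has a unique non-vertex equilibrium, and it attracts every non-vertex state. Its entries lie in $(0,1/2)$ at the roots and vanish elsewhere.

\subsection{A single strategic agent}

Agent~$0$ is strategic. She has a set $V_0^-\subseteq\{1,\dots,n\}$ of at least two outgoing neighbors, and chooses her weights $u=(c_{01},\dots,c_{0n})$ from
$$
U:=\{u\in[0,1/2]^n \mid \one^\top u=1,\ u_k=0 \text{ for } k\notin V_0^-\}.
$$
A {\bf schedule} is a measurable map $u:[0,\infty)\to U$. Put $a:=x_0$, $x:=(x_1,\dots,x_n)$, $b:=(c_{j0})_{j\ge1}$ and $B:=(c_{jk})_{j,k\ge1}$. Then~\eqref{model} becomes
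\begin{equation}\label{sys}
\dot a=-g(a)+b^\top g(x),\qquad
\dot x=f(x)+g(a)\,u(t),\qquad\text{where } f(x):=(B^\top-I)g(x).
\end{equation}
The simplex is positive invariant, because the sum of the entries is conserved and $\dot x_k\ge0$ on the face $x_k=0$.

We fix a number $\gamma\in(0,1/2]$ and impose the following condition throughout.

\begin{Assumption}\label{asm}
The weights of agents $1,\dots,n$ are constant and at most $1/2$. Agent~$0$ is a root, and $c_{j0}\le\gamma$ for all $j$.
\end{Assumption}

For $\gamma=1/2$, this is the no-dominant-neighbor assumption of~\cite{Chen}, with the strategic agent among the roots. Each constant $u\in U$ therefore yields a steady state $(a^*(u),x^*(u))$ with $0<a^*(u)<1/2$.

\begin{Definition}[Static and dynamic values]
The {\bf static value} and the {\bf dynamic value} of a network are
$$
S:=\sup_{u\in U}a^*(u),\qquad
D:=\sup\ \limsup_{T\to\infty}\frac1T\int_0^Ta(t)\,dt,
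$$
where the second supremum is over all schedules and all non-vertex initial conditions.
\end{Definition}

\subsection{The main result}

We first explain informally where the constant comes from. Think of self-appraisal as a unit mass that leaves agent $k$ at rate $g(x_k)$. Since $a=g(a)/(1-a)$, a unit of flow through agent~$0$ contributes $1/(1-a)$ to $\int a\,dt$. To hold her at level $a$, her incoming neighbors must carry a mass of at least $g(a)/\gamma$. This leaves at most
$$
w(a):=1-a-g(a)/\gamma=(1-a)(1-a/\gamma)
$$
for the rest of the network. The function $w$ is a convex decreasing bijection from $[0,\gamma]$ to $[0,1]$, and
\begin{equation}\label{wprime}
-\gamma w'(a)=1+\gamma-2a\in[1/2,3/2].
\end{equation}
So when a mass $y$ is far from agent~$0$, a unit of sustained flow is worth at most
$$
p(y):=\frac1{1-w^{-1}(y)}.
$$
If she could gather all the mass and then let it drain slowly, $y$ would sweep $[0,1]$, and the mean worth of her flow would be
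\begin{equation}\label{Gamma}
\Gamma:=\int_0^1p(y)\,dy=\int_0^\gamma\frac{|w'(a)|}{1-a}\,da
=2+\frac{1-\gamma}{\gamma}\ln(1-\gamma).
\end{equation}
We will show that in suitable networks she can arrange this using only her own weights, and that nothing does better as $S\to0$. For $0<s<\gamma$, define
\begin{equation}\label{defL}
H:=\frac1s-\frac1\gamma,\qquad
\Lambda(a):=\int_a^\gamma\frac{|w'(v)|}{g(v)}\,dv,\qquad
L(s):=\int_0^\gamma\big(1-e^{-\Lambda(a)/H}\big)\,da.
\end{equation}

\begin{theorem}\label{MAIN}
Fix $\gamma\in(0,1/2]$. Among the networks that satisfy Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item Let $0<s<\gamma$. Then $L(s)>s$. For each $\epsilon>0$, there are a network with $S\le s$ and a periodic, piecewise constant schedule such that, from every non-vertex initial condition,
$$
\liminf_{T\to\infty}\frac1T\int_0^Ta(t)\,dt\ge L(s)-\epsilon,
\qquad \limsup_{t\to\infty}a(t)\ge\gamma-\epsilon.
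$$
\item Every network has $D/S\le1/(1-\gamma)$. Moreover, for each integer $K\ge2$ with $4K^{6^K}S<1$,
\begin{equation}\label{upper}
\frac DS\le\frac{\Gamma}{1-4K^{6^K}S}+\frac{34}{\sqrt K}.
\end{equation}
\item With the supremum taken over networks of all sizes,
$$
\lim_{s\to0}\ \sup\{D/S\mid S\le s\}=\Gamma .
$$
In particular, for $\gamma=1/2$ the limit is $2-\ln2$.
\end{enumerate}
\end{theorem}

\begin{Remark}
For $\gamma=1/2$, the lower bound reads
$$
L(s)=\frac12-\int_0^{1/2}\big(16a^3(1-a)\big)^{s/(1-2s)}\,da;
$$
for instance, $L(1/3)=7/20$.
\end{Remark}

\begin{Remark}
The argument of~\cite[Proposition~3]{Chen} gives $a(t)\le\gamma$ for large $t$ under any schedule (Lemma~\ref{cap} below). By Part~1, no smaller bound holds across networks, even among those whose static value is below any prescribed positive number.
\end{Remark}

The proof is arranged as follows. Section~III bounds the self-appraisals and expresses the static value through prices. Section~IV constructs the networks of Part~1. Section~V proves three inequalities for time averages and combines them into~\eqref{upper}.

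\section{Basic Properties of the Controlled Model}

This section contains two preliminary facts. The first is the estimate of~\cite[Proposition~3]{Chen}, which does not need constant weights.

\begin{lem}\label{cap}
Let $0<\beta\le1/2$, and suppose that every weight put on agent $k\in V$ is at most $\beta$ at all times. Then, from any non-vertex initial condition, $x_k(t)\le\beta$ for all large $t$.
\end{lem}

\begin{proof}
Concavity gives $\sum_{j\ne k}g(x_j)\le(1-x_k)-(1-x_k)^2/n$. Hence
$$
\dot x_k\le(1-x_k)(\beta-x_k)-\beta(1-x_k)^2/n .
$$
The right side is bounded above by a negative constant on each compact subset of $[\beta,1)$.
\end{proof}

Since agent~$0$ is a root, the spectral radius of $B$ is less than one. Let
$$
N(u):=(I-B^\top)^{-1}u\ge0 .
$$
Consider the Markov chain with transition probabilities $c_{jk}$ and initial law $u$. Then $N_j(u)$ is its mean number of visits to $j$ before it hits $0$. By~\eqref{sys}, the steady state satisfies
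\begin{equation}\label{steady}
g(x^*(u))=g(a^*(u))\,N(u).
\end{equation}
The second fact assigns a price to each visit, in such a way that every choice of $u$ is expensive.

\begin{lem}\label{price}
There is a vector $q\in[0,4]^n$ such that
\begin{align}
q^\top N(u)&\ge1/S &&\text{for all } u\in U,\label{q1}\\
q^\top g(d)&\le1 &&\text{for all } d\ge0 \text{ with } \one^\top d\le1.\label{q2}
\end{align}
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of $v\in\R^n$ such that $v\le g(d)$ for some $d\ge0$ with $\one^\top d\le1-S$. It is convex and has $0$ in its interior.

Suppose that $g(S)N(u)$ is an interior point of $\mathcal C$ for some $u\in U$. By~\eqref{steady} and $a^*(u)\le S\le1/2$, there is a $d$ as above with $g(x_j^*(u))<g(d_j)$ for all $j$. Since $x^*_j(u)<1/2$, this forces $x_j^*(u)<d_j$. Summing gives $1-a^*(u)<1-S$, which is impossible.

We can thus separate the convex sets $\mathcal C$ and $g(S)N(U)$: there is a $q\ne0$ with
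$$
\sup_{v\in\mathcal C}q^\top v\le g(S)\,q^\top N(u)\qquad\text{for all } u\in U.
$$
Lowering entries does not lead out of $\mathcal C$, so $q\ge0$. The supremum is positive, and we scale $q$ to make it $1-S$. This gives~\eqref{q1}. For $d$ as in~\eqref{q2}, we have $(1-S)g(d)\le g((1-S)d)$, so $(1-S)g(d)\in\mathcal C$, and~\eqref{q2} follows. Taking for $d$ half of a standard basis vector gives $q_j\le4$.
\end{proof}

\section{Periodic Weights Outperform Constant Weights}

In this section we fix $s\in(0,\gamma)$ and construct the networks of Part~1. Agent~$0$ will choose among routes that return mass to her after the same mean time, but in different ways: a long delay with small probability, or a shorter delay with larger probability. A steady state gains nothing from this difference. A schedule can use it to make all the delayed mass come back together.

\subsection{The network}

Let $k_0:=\lceil2H\rceil+1$, and take integers $P>k_0$ and $M\ge3$. The agents other than $0$ are divided into groups of size $M$: the \emph{followers} $\mathcal F$, the \emph{gates} $\mathcal G_{k_0},\dots,\mathcal G_P$, and the \emph{relays} $\mathcal R_1,\dots,\mathcal R_P$. A weight that an agent puts on a group is split evenly among its members other than herself. The weights are as follows:
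\begin{itemize}
\item A follower puts $\gamma$ on agent~$0$ and $1-\gamma$ on $\mathcal F$.
\item A member of $\mathcal G_k$ puts $\gamma$ on agent~$0$, $H/k$ on $\mathcal R_k$, and $1-\gamma-H/k>0$ on $\mathcal F$.
\item A member of $\mathcal R_k$ puts all her weight on $\mathcal R_{k-1}$ if $k\ge2$, and on $\mathcal F$ if $k=1$.
\end{itemize}
The set $V_0^-$ is the union of the gates. Assumption~\ref{asm} holds.

\begin{lem}\label{static}
This network has $S\le s$.
\end{lem}

\begin{proof}
The mean number of steps to hit $0$ is $1/\gamma$ from $\mathcal F$, and $k+1/\gamma$ from $\mathcal R_k$. From $\mathcal G_k$ it is therefore
$$
1+\frac Hk\,k+\frac{1-\gamma}{\gamma}=\frac1s .
$$
So $\one^\top N(u)=1/s$ for all $u\in U$. By~\eqref{steady}, $1-a^*\ge\one^\top g(x^*)=g(a^*)/s$, that is, $a^*\le s$.
\end{proof}

\subsection{The schedule}

For $0\le t<P$, let
$$
k(t):=\max\{k_0,\lceil P-t\rceil\},
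$$
and extend $k(t)$ with period $P$. At time $t$, agent~$0$ puts all her weight on the group $\mathcal G_{k(t)}$. The mass that enters the relays is then due to come out near the end of the current period.

The outflow of a group is its total mass minus the sum of the squares $x_j^2$ over its members. The {\bf reduced system} is the system for $a$ and the group totals obtained by deleting these squares; the outflow of agent~$0$ remains $g(a)$. It does not depend on $M$, and it preserves the simplex. If $y$ denotes the total mass of the relays, then in the reduced system
\begin{equation}\label{red}
\dot a=-g(a)+\gamma(1-a-y)=\gamma\,(w(a)-y),
\end{equation}
so the condition $a\le\gamma$ is preserved as well.

The function $\Lambda$ decreases from $\infty$ to $0$ on $(0,\gamma]$. We can therefore define $A:[0,1)\to(0,\gamma]$ by $\Lambda(A(r))=-H\ln(1-r)$. Differentiation gives
\begin{equation}\label{profile}
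\frac{d}{dr}\,w(A(r))=\frac{H}{1-r}\,g(A(r)),\qquad A(0)=\gamma .
\end{equation}

\begin{pro}\label{limit}
Consider the solutions of the reduced system on $[-P,P]$ that start in the simplex with $a(-P)\le\gamma$. As $P\to\infty$, we have $a(rP)\to A(r)$, uniformly over these solutions and over $r$ in any compact subset of $(0,1)$.
\end{pro}

The proof is in the Appendix. We next evaluate the mean of the limit profile.

\begin{lem}\label{Lfacts}
We have $\int_0^1A(r)\,dr=L(s)>s$. Moreover, $L(s)/s\to\Gamma$ as $s\to0$.
\end{lem}

\begin{proof}
The set $\{r\mid A(r)>a\}$ has length $1-e^{-\Lambda(a)/H}$, which gives the identity. Multiplying~\eqref{profile} by $1-r$ and integrating by parts, we get $\int_0^1w(A)\,dr=H\int_0^1g(A)\,dr$. Equivalently,
$$
\int_0^1(1-A)(1-A/s)\,dr=0 .
$$
The integrand is strictly convex in $A$, and $A$ is not constant. By Jensen's inequality, $(1-L(s))(1-L(s)/s)<0$, so $L(s)>s$. As $s\to0$, we have $Hs\to1$ and, by monotone convergence and Fubini's theorem,
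$$
HL(s)\to\int_0^\gamma\Lambda(a)\,da=\int_0^\gamma\frac{v\,|w'(v)|}{g(v)}\,dv=\Gamma .
$$
\end{proof}

\begin{pro}\label{lower}
Let $\epsilon>0$. For suitable $P$ and $M$, every non-vertex solution of~\eqref{sys} under the above schedule satisfies, for all large integers $i$,
$$
\frac1P\int_{iP}^{(i+1)P}a(t)\,dt\ge L(s)-\epsilon,\qquad
\max_{iP\le t\le(i+1)P}a(t)\ge\gamma-\epsilon .
$$
\end{pro}

\begin{proof}
By Proposition~\ref{limit} and Lemma~\ref{Lfacts}, we can fix $P$ so that all the reduced solutions considered there satisfy both inequalities on $[0,P]$, with $\epsilon/2$ in place of $\epsilon$.

Under the schedule, each weight put on an agent $j\ge1$ is at most $1/(M-1)$. By Lemma~\ref{cap}, for large $t$ we have $a\le\gamma$ and $\sum_{j\ge1}x_j^2\le1/(M-1)$. From then on, $a$ and the group totals solve the reduced system up to an error of norm at most $2/(M-1)$. The reduced vector field is $2$-Lipschitz on the simplex. By Gr\"onwall's inequality, on $[(i-1)P,(i+1)P]$ they stay within $e^{4P}/(M-1)$ of the reduced solution with the same value at time $(i-1)P$. It remains to choose $M$ so that this is at most $\epsilon/2$.
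\end{proof}

\section{The Upper Bound for Arbitrary Networks}

We now fix a network, a schedule and a non-vertex solution. Subsection~\ref{ssA} defines the mass $y$ that is far from agent~$0$, relative to a time scale $1/\rho$. Subsection~\ref{ssB} shows that the mean of $g(a)p(y)$ is at most about $\Gamma S$. Subsection~\ref{ssC} bounds the mean of $a$ by this quantity plus an error term. Subsection~\ref{ssD} estimates the error, and Subsection~\ref{ssE} selects a time scale at which it is small.

\subsection{Time averages and distant mass}\label{ssA}

By Lemma~\ref{cap}, we may shift time so that $a\le\gamma$ and $x\le\one/2$ for all $t\ge0$. Choose $T_i\to\infty$ along which the time average of $a$ tends to its upper limit. For a bounded measurable function $\xi$, let $\av{\xi}$ be the limit of $T_i^{-1}\int_0^{T_i}\xi\,dt$ along a fixed free ultrafilter. This operation is linear and monotone, and it vanishes on derivatives of bounded Lipschitz functions. Our task is to bound $\av a$.

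Let $J:=\av{g(a)}$. Then $\av a\le J/(1-\gamma)$, so we may assume that $J>0$. The vector $\bar u:=\av{g(a)u}/J$ lies in $U$, and averaging~\eqref{sys} gives
\begin{equation}\label{flux}
\av{b^\top g(x)}=J,\qquad \av{g(x)}=J\,N(\bar u).
\end{equation}
With $q$ from Lemma~\ref{price}, we get $J/S\le\av{q^\top g(x)}\le1$. Hence
\begin{equation}\label{crude}
J\le S,\qquad \av a\le S/(1-\gamma).
\end{equation}

For $0<\rho\le1/2$, define
$$
\phi=\phi^{(\rho)}:=\big((1+\rho)I-B\big)^{-1}b,\qquad \psi:=\one-\phi .
$$
The entry $\phi_j$ is the mean of $(1+\rho)^{-\nu}$, where $\nu\ge1$ is the number of steps the Markov chain takes to hit $0$ from $j$. Thus $0<\phi_j<1$, and $\phi_j$ decreases in $\rho$. From $b=(I-B)\one$ we obtain
\begin{equation}\label{psi}
(I-B)\psi=\rho\,\phi,\qquad\text{and hence}\qquad
\phi^\top N(u)=\psi^\top u/\rho\le1/\rho\quad\text{for } u\in U.
\end{equation}
The {\bf distant mass} and the {\bf nearby mass} are
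$$
y:=\psi^\top x,\qquad m:=1-y=a+\phi^\top x .
$$
By~\eqref{sys} and~\eqref{psi},
\begin{equation}\label{mdot}
\dot m=F_+-F_-,\qquad\text{where } F_+:=\rho\,\phi^\top g(x),\quad F_-:=g(a)\,\psi^\top u .
\end{equation}
We also record some properties of $p$. Since $w^{-1}$ is convex and decreasing, $1/p$ is concave and increasing, and $p$ is convex and decreasing. By~\eqref{wprime}, $|p'|\le8\gamma$.

\subsection{A storage function}\label{ssB}

The constant $\Gamma$ enters through the following inequality.

\begin{pro}\label{storage}
For $0<\rho\le1/2$, we have $(1/S-4/\rho)\,\av{g(a)p(y)}\le\Gamma$.
\end{pro}

Other agents may hold a large share of the mass, so their outflows cannot be linearized. The next lemma deals with this. Write $\Psi(y):=\int_0^yp$.

\begin{lem}\label{interval}
If $0\le\ell\le W\le1$, then
$$
p(W)\,g(\ell)\le\Gamma\,g\Big(\frac{\Psi(W)-\Psi(W-\ell)}{\Gamma}\Big).
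$$
\end{lem}

\begin{proof}
We may assume $0<\ell<1$. Let $p_1$ and $p_2$ be the means of $p$ over $[W-\ell,W]$ and over its complement in $[0,1]$. Then $\Gamma=\ell p_1+(1-\ell)p_2$, and the right side of the claim equals $g(\ell)p_1p_2/\Gamma$.

The centroids of the two sets are $y_1=W-\ell/2$ and $y_2\le(1+\ell)/2$. Therefore
$$
(1-\ell)y_1+\ell y_2\le W-\ell(W-\ell)\le W .
$$
By Jensen's inequality, $p_i\ge p(y_i)$. As $1/p$ is concave and increasing,
$$
\frac{\Gamma}{p_1p_2}=\frac{1-\ell}{p_1}+\frac{\ell}{p_2}
\le\frac{1-\ell}{p(y_1)}+\frac{\ell}{p(y_2)}\le\frac1{p(W)},
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{storage}]
Let $h\ge0$ solve $h_j-(Bh)_j=q_j\psi_j$ for all $j$. By Lemma~\ref{price} and~\eqref{psi},
\begin{equation}\label{uh}
u^\top h=\sum_jq_j(1-\phi_j)N_j(u)\ge1/S-4/\rho\qquad\text{for all } u\in U.
\end{equation}
Put $\tau_j:=h_j/\psi_j$, and label the agents so that $\tau_1\ge\dots\ge\tau_n\ge\tau_{n+1}:=0$. Let $W_j:=\sum_{k=1}^j\psi_kx_k$, so that $W_0=0$ and $W_n=y$. The storage function is the Choquet-type sum
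$$
E:=\sum_{j=1}^n(\tau_j-\tau_{j+1})\,\Psi(W_j).
$$

Fix an instant. Let $\theta$ be the continuous function on $[0,\tau_1]$ with $\theta(0)=0$ and slope $p(W_j)$ on $[\tau_{j+1},\tau_j]$. Since $p$ is decreasing, $\theta$ is convex, and for all $r\in[0,\tau_1]$,
\begin{equation}\label{sub}
\theta(r)\ge p(y)\,r,\qquad
\theta(r)-\theta(\tau_j)\ge p(W_j)(r-\tau_j).
\end{equation}
We have $\partial E/\partial x_k=\psi_k\theta(\tau_k)$. Hence
$$
\dot E=g(a)\sum_{k=1}^nu_k\psi_k\theta(\tau_k)
+\sum_{j=1}^ng(x_j)\Big[\sum_{k=1}^nc_{jk}\psi_k\theta(\tau_k)-\psi_j\theta(\tau_j)\Big].
$$
By the first inequality in~\eqref{sub}, the first term is at least $g(a)p(y)\,u^\top h$. For the bracket, apply the second inequality at $r=\tau_k$ with weight $c_{jk}\psi_k$, and at $r=0$ with weight $\rho\phi_j$. By~\eqref{psi}, these weights sum to $\psi_j$. So the bracket is at least
$$
p(W_j)\big((Bh)_j-h_j\big)=-p(W_j)\,q_j\psi_j .
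$$

Now set $d_j:=(\Psi(W_j)-\Psi(W_{j-1}))/\Gamma$. Then $d\ge0$ and $\one^\top d\le1$. Since $\psi_jg(x_j)\le g(\psi_jx_j)=g(W_j-W_{j-1})$, Lemma~\ref{interval} and~\eqref{q2} give
$$
\sum_jq_j\,p(W_j)\,\psi_jg(x_j)\le\Gamma\,q^\top g(d)\le\Gamma .
$$
Together with~\eqref{uh}, this shows that $\dot E\ge(1/S-4/\rho)\,g(a)p(y)-\Gamma$. The proposition follows from $\av{\dot E}=0$.
\end{proof}

\subsection{From distant mass to self-appraisal}\label{ssC}

The informal argument of Section~II supposed that $1/(1-a)\le p(y)$. This can fail during transients, and also because some distant mass may sit at incoming neighbors of agent~$0$. The first effect averages out, and the second is controlled by $\av{mF_+}$.

\begin{pro}\label{compare}
For $0<\rho\le1/2$, we have $\av a\le\av{g(a)p(y)}+8\sqrt{J\,\av{mF_+}}$.
\end{pro}

\begin{proof}
Let $R_1:=\sum_jb_j\psi_jg(x_j)$ and $R_2:=\sum_jb_j\psi_j^2g(x_j)$. Since $b_j\le\gamma$ and $g(x_j)\le x_j$,
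$$
\dot a\le-g(a)+\gamma\,\phi^\top x+R_1=\gamma\,(w(a)-y)+R_1 .
$$
Put $\chi(a):=-p'(w(a))/\gamma\in[0,8]$. The convex function $p$ lies above its tangent at $w(a)$, so
$$
p(y)\ge\frac1{1-a}+\chi(a)\,\gamma\,(w(a)-y)\ge\frac1{1-a}+\chi(a)(\dot a-R_1).
$$
Multiply by $g(a)$ and average. The term $g(a)\chi(a)\dot a$ is a derivative and drops out. Thus
\begin{equation}\label{aR}
\av a\le\av{g(a)p(y)}+8\av{aR_1}.
\end{equation}

To estimate the last term, let $m_2:=a+\sum_{j\ge1}\phi_j^2x_j$, so that $a\le m_2\le m$. Set $\phi_0:=1$. For $j\ge1$ we have $\sum_{k\in V}c_{jk}\phi_k=(1+\rho)\phi_j$, and therefore
$$
\sum_{k\in V}c_{jk}\phi_k^2-\phi_j^2
=\sum_{k\in V}c_{jk}(\phi_k-\phi_j)^2+2\rho\phi_j^2\ge b_j\psi_j^2 .
$$
Also $1-\phi_k^2\le2\psi_k$. Hence $\dot m_2\ge R_2-2F_-$. Using $\av{m_2\dot m_2}=0$, and then $\av{m\dot m}=0$ with~\eqref{mdot}, we obtain
$$
\av{a^2R_2}\le\tfrac12\av{m_2R_2}\le\av{m_2F_-}\le\av{mF_-}=\av{mF_+}.
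$$
By the Cauchy--Schwarz inequality and~\eqref{flux},
$$
\av{aR_1}^2\le\av{b^\top g(x)}\,\av{a^2R_2}\le J\,\av{mF_+}.
$$
Substituting into~\eqref{aR} finishes the proof.
\end{proof}

\subsection{Mass returns slowly from long absences}\label{ssD}

We now bound the error term by an increment of $\bar u^\top\phi^{(\rho)}$ between two time scales. The bound does not depend on the size of the network.

\begin{pro}\label{error}
Let $0<\rho\le1/2$ and $\kappa:=\rho^6$. Then
$$
\av{mF_+}\le J\Big(16\rho+2\,\bar u^\top\big(\phi^{(\kappa)}-\phi^{(\rho)}\big)\Big).
$$
\end{pro}

We split $x$ into an old part $z$ and a recent part $x-z$, in the manner of first- and second-class particles in interacting particle systems. Recent mass turns old at rate $\kappa$:
\begin{equation}\label{z}
\dot z=f(z)+\kappa(x-z),\qquad z(0)=0 .
\end{equation}
We need the following theorem of Baillon and Bruck~\cite{BB}; see also~\cite[Theorem~1]{CSV}. Let $\mathcal T$ be a nonexpansive self-map of a bounded convex subset $Z$ of a normed space. Let $0<\lambda<1$, $\zeta_0\in Z$ and $\zeta_{i+1}=(1-\lambda)\zeta_i+\lambda\mathcal T(\zeta_i)$. Then, for $i\ge1$,
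\begin{equation}\label{BB}
\|\mathcal T(\zeta_i)-\zeta_i\|\le\frac{\operatorname{diam}Z}{\sqrt{\pi i\lambda(1-\lambda)}} .
\end{equation}

\begin{lem}\label{old}
The solution of~\eqref{z} satisfies $0\le z(t)\le x(t)$ for $t\ge0$, and $\|f(z(t))\|\le4\rho^2$ for $t\ge\rho^{-4}$.
\end{lem}

\begin{proof}
Extend $g$ from $[0,1/2]$ to a nondecreasing Lipschitz function on $\R$. Then~\eqref{z} is a cooperative system, with subsolution $0$ and supersolution $x$. Kamke's comparison principle gives $0\le z\le x$, so the extension is never used.

Let $Z:=\{\zeta\in[0,1/2]^n\mid\one^\top\zeta\le1\}$, whose diameter is at most $2$. Define $\mathcal T(\zeta):=\zeta+f(\zeta)$, that is,
$$
\mathcal T(\zeta)_k=\zeta_k^2+\sum_{j=1}^nc_{jk}\,g(\zeta_j).
$$
On $Z$, this map does not increase the sum of the entries, and $0\le\mathcal T(\zeta)_k\le\zeta_k^2+(1-\zeta_k)/2\le1/2$. So it maps $Z$ into itself. It is nonexpansive in the one-norm, because the row sums of $B$ are at most one and
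$$
|v^2-\tilde v^2|+|g(v)-g(\tilde v)|=|v-\tilde v|\qquad\text{for } v,\tilde v\in[0,1/2].
$$

Let $T:=\rho^{-4}$ and $t\ge T$. Let $\zeta$ solve $\dot\zeta=f(\zeta)$ with $\zeta(t-T)=z(t-T)$. The iteration preceding~\eqref{BB} is the Euler scheme for this equation. Taking $\lambda=T/i$ and letting $i\to\infty$, we find that $\zeta$ stays in $Z$ and $\|f(\zeta(t))\|\le2/\sqrt{\pi T}$. Almost everywhere on $[t-T,t]$,
$$
\frac{d}{dt}\|z-\zeta\|\le-\|z-\zeta\|+\|\mathcal T(z)-\mathcal T(\zeta)\|+\kappa\|x-z\|\le\kappa .
$$
Since $f$ is $2$-Lipschitz on $Z$, we conclude that $\|f(z(t))\|\le2/\sqrt{\pi T}+2\kappa T\le4\rho^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{error}]
Write $F_+=\rho\,\phi^\top g(z)+\rho\,\phi^\top(g(x)-g(z))$. Both terms are nonnegative.

\emph{Old mass.} By~\eqref{psi} and Lemma~\ref{old}, $\rho\,\phi^\top g(z)=-\psi^\top f(z)\le4\rho^2$ for large $t$. Since $v\le2g(v)$ on $[0,1/2]$, equations~\eqref{flux} and~\eqref{psi} give $\av m\le2J+2J/\rho\le4J/\rho$. So the first term contributes at most $16\rho J$ to $\av{mF_+}$.

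\emph{Recent mass.} Let $\sigma:=\av{g(x)-g(z)}$, so that $0\le\sigma\le\av{x-z}$. Averaging the equation for $x-z$ gives $(I-B^\top)\sigma+\kappa\av{x-z}=J\bar u$. Hence
$$
\big((1+\kappa)I-B^\top\big)\sigma\le J\bar u .
$$
The vector $\phi^{(\kappa)}-\phi^{(\rho)}$ is nonnegative, and by the definition of $\phi$,
$$
\big((1+\kappa)I-B\big)\big(\phi^{(\kappa)}-\phi^{(\rho)}\big)=(\rho-\kappa)\,\phi^{(\rho)} .
$$
Taking the inner product of the previous inequality with this vector yields
$$
(\rho-\kappa)\,\sigma^\top\phi^{(\rho)}\le J\,\bar u^\top\big(\phi^{(\kappa)}-\phi^{(\rho)}\big).
$$
As $m\le1$ and $\rho\le2(\rho-\kappa)$, the second term contributes at most twice the right side.
\end{proof}

\subsection{Proof of Theorem~\ref{MAIN}}\label{ssE}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
Part~1 follows from Lemmas~\ref{static} and~\ref{Lfacts} and Proposition~\ref{lower}.

The first bound of Part~2 is~\eqref{crude}. For the second, let $\rho_i:=K^{-6^i}$ for $i=0,\dots,K$, so that $\rho_{i+1}=\rho_i^6$. The numbers $\bar u^\top\phi^{(\rho_i)}$ increase with $i$ and lie in $[0,1]$. Hence there is an $i<K$ with
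$$
\bar u^\top\big(\phi^{(\rho_{i+1})}-\phi^{(\rho_i)}\big)\le1/K .
$$
Take $\rho=\rho_i$, so that $K\le1/\rho\le K^{6^K}$. Proposition~\ref{error} gives $\av{mF_+}\le18J/K$. By Propositions~\ref{storage} and~\ref{compare} and $J\le S$,
$$
\av a\le\frac{\Gamma S}{1-4K^{6^K}S}+8\sqrt{\frac{18}{K}}\;S .
$$
Since $8\sqrt{18}<34$, and the schedule and the solution were arbitrary, this proves~\eqref{upper}.

For Part~3, the supremum is at least $L(s)/s$ by Part~1, and this tends to $\Gamma$ by Lemma~\ref{Lfacts}. By~\eqref{upper}, its upper limit as $s\to0$ is at most $\Gamma+34/\sqrt K$ for every $K\ge2$. Letting $K\to\infty$ gives the result.
\end{proof}

\section{Conclusions}

In the self-appraisal model without dominant neighbors, an agent who controls only her own weights can do strictly better with a periodic schedule than with any constant choice. As her static value tends to zero, the largest gain over all networks tends to the factor $2-\ln2$. If nobody puts more than $\gamma\le1/2$ on her, the factor is $2+\frac{1-\gamma}{\gamma}\ln(1-\gamma)$.

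The two bounds match only in this limit. For $\gamma=1/2$, Theorem~\ref{MAIN} places the supremum of $D/S$ over all networks in $[2-\ln2,\,2]$, and we have not determined it. The error term in~\eqref{upper} decays only like $(\log\log(1/S))^{-1/2}$, and we do not know the true rate. Our networks are also very large, which leaves open the largest gain for a given number of agents. Finally, the proof needs the other agents' weights to be constant and at most $1/2$. Coalitions of strategic agents, and networks with dominant neighbors, may have different constants.

\section*{Appendix}

This appendix establishes the limit profile of the reduced system. Implied constants may depend on $s$ and $\gamma$, but not on $P$ or on the solution. Put
$$
\Delta:=P^{2/3},\qquad \eta(t):=H/k(t),\qquad Y(t):=\int_0^t\eta(t')\,g(a(t'))\,dt' .
$$
We first show that, away from the ends of the period, the relays hold almost exactly the mass sent to them during that period.

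\begin{lem}\label{sync}
For the solutions in Proposition~\ref{limit}, $y(t)=Y(t)+O(P^{-1/3})$ on $[\Delta,P-\Delta]$.
\end{lem}

\begin{proof}
Let $\Sigma_k$ be the sum of the first $k$ terms of a sequence of independent exponential random variables of mean one. Its mean and variance equal $k$. In the reduced system, the gates and relays form a linear chain with unit rates, fed only by agent~$0$. A fraction $H/k$ of the mass sent to $\mathcal G_k$ passes through that gate and then through $k$ relays. Variation of constants therefore gives
$$
y(t)=y_{\rm in}(t)+\int_{-P}^t\eta(t')g(a(t'))
\Big[\Pr\big(\Sigma_{k(t')+1}>t-t'\big)-e^{-(t-t')}\Big]dt' ,
$$
where the contribution of the initial state satisfies $0\le y_{\rm in}(t)\le\Pr(\Sigma_{P+1}>t+P)$.

Let $t\in[\Delta,P-\Delta]$, with $P$ large. By Chebyshev's inequality, $y_{\rm in}(t)=O(P/\Delta^2)=O(P^{-1/3})$. The mean exit time $t'+k(t')+1$ is at most $k_0+1$ if $-P\le t'<0$, and at least $P$ if $0\le t'<P$. So the probability in the integrand is within
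$$
\frac{k(t')+1}{(\Delta-k_0-1)^2}
$$
of $0$ in the first case, and of $1$ in the second. Since $\eta(t')(k(t')+1)\le2H$, these deviations contribute $O(P/\Delta^2)$ in total. Finally, $\eta\le1$ always, and $\eta\le H/\Delta$ on $[0,P-\Delta]$. Hence the exponential term contributes at most $e^{-\Delta}+H/\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{limit}]
Let $\delta:=w(a)-Y$. On $[\Delta,P-\Delta]$ we have $0\le\dot Y\le H/\Delta$, so~\eqref{red} and Lemma~\ref{sync} give
$$
\dot\delta=\gamma w'(a)\,(w(a)-y)-\dot Y=\gamma w'(a)\,\delta+O(P^{-1/3}).
$$
Here $\gamma w'(a)\le-1/2$ by~\eqref{wprime}, and $\delta(\Delta)=O(1)$. It follows that $\delta=O(P^{-1/3})$ on $[2\Delta,P-\Delta]$. Also $Y(2\Delta)=O(P^{-1/3})$.

Fix $r_1<1$, and let the constants depend on $r_1$ as well. Put $r_0:=2P^{-1/3}$ and $\omega(r):=w(a(rP))$. On $[0,r_1]$ we have $P\eta(rP)=H/(1-r)+O(1/P)$. Therefore, for $r_0\le r\le r_1$,
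$$
\omega(r)=\int_{r_0}^r\frac{H}{1-r'}\,g\big(w^{-1}(\omega(r'))\big)\,dr'+O(P^{-1/3}).
$$
By~\eqref{profile} and $w(A(0))=0$, the function $w(A(r))$ satisfies the same relation. Since $g\circ w^{-1}$ is Lipschitz on $[0,1]$, Gr\"onwall's inequality gives $\omega(r)=w(A(r))+O(P^{-1/3})$ on $[r_0,r_1]$. Applying the Lipschitz map $w^{-1}$ yields $a(rP)=A(r)+O(P^{-1/3})$ there, as required.
\end{proof}

\end{document}
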